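# A two-thirds law for neural networks and random forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks and random forests are usually compared through worst-case rates over smoothness classes. This article compares them at each individual distribution. We prove that if an honest forest has risk $R$, then one fixed penalized least squares network has risk at most $R^{2/3}$, up to logarithmic factors. The result needs no smoothness and allows any splitting rule and any number of trees. It extends to Breiman's forests once the variance factor of the forest weights is added to $R$. The exponent is sharp at every polynomial rate. In particular, a forest can converge at rate $n^{-1}$ where the best approximation–complexity trade-off over all ReLU architectures is essentially $n^{-2/3}$. We also show that combining the two methods can beat both. In an additive model on the quantile scale with two to four predictors, the random forest weighted neural network attains the minimax rate $n^{-4/5}$, polynomially faster than penalized least squares networks and every honest forest.

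**Keywords:** neural networks, nonparametric regression, oracle inequalities, random forests

## 1 Introduction

Random forests (Breiman, 2001) are a standard tool for tabular data, and their theory has developed one algorithm and one function class at a time. Scornet et al. (2015) and Klusowski and Tian (2024) treated Breiman's algorithm in additive models. Arlot and Genuer (2014) found that averaging purely random trees can square their approximation error, and Mourtada et al. (2020) obtained minimax rates for Mondrian forests. Recently, Vu and Watson (2026) derived minimax rates over spectral source classes under a gain condition, and showed empirically that forests can be compressed into small networks. On the negative side, Lin and Jeon (2006) bounded the variance of nonadaptive forests from below, while Tan et al. (2022) proved that single honest trees cannot exploit additivity.

The theory of deep learning has a more uniform shape. The risk of a least squares network is bounded by its approximation error plus its complexity divided by the sample size. This trade-off yields nearly minimax rates in compositional models (Bauer & Kohler, 2019; Schmidt-Hieber, 2020). On Besov classes, it can improve on every linear estimator (Suzuki, 2019). Yet tree ensembles often win on tabular benchmarks (Grinsztajn et al., 2022).

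A tree can be rewritten as a network of comparable size (Biau et al., 2019), although not as a shallow network of bounded norm (Kumar, 2026). It does not follow that a well-tuned network is as good as a forest. Translating $M$ trees multiplies the number of parameters by $M$, and the network bound charges for each of them, whereas a forest pays nothing for additional trees. Qiu et al. (2024) proposed to combine the methods by placing a forest kernel in the training loss. Their random forest weighted neural network (RWN) often outperforms both components numerically, but the Hölder rate they proved is one that each component attains alone. Two questions therefore remain. How much can a forest achieve that a network cannot? Can the combination converge faster than both?

This article answers both questions. Theorem 1 shows that a network always attains the power $2/3$ of the risk of an honest forest, whatever the regression function. Theorem 2 shows that this power cannot be improved. To our knowledge, no sharp comparison of the two methods at individual distributions was previously available. The forests in our examples gain by reading information from the covariate distribution. Theorems 3 and 4 show that the RWN loss passes such information to a network, which then outperforms both components by a polynomial factor.

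Several ingredients are borrowed. We sparsify an average by Maurey's sampling argument (see Barron, 1993). Our variance bound is a weighted form of the idea of Lin and Jeon (2006), and uniform concentration over leaves goes back to Wager and Walther (2015). Smoothing on the quantile scale was studied by Stute (1984). For additive classes, the RWN loss is related to the projection criterion of Mammen et al. (1999). Robins and Ritov (1997) showed, in a different problem, that ignoring the design can be costly.

Section 2 defines the estimators and Section 3 states the main results. Section 4 gives some extensions, and Section 5 discusses limitations. The proofs are collected in the supplementary material that follows.

## 2 Methods

### 2.1 Notations

We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of $(X,Y)\in[0,1]^p\times\mathbb R$, with $p$ fixed and $n\ge3$. The regression function is $f^*(x)=\mathbb E(Y\mid X=x)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb P_X)$, and $\|\cdot\|_n$ for the empirical norm. A box is a product of intervals, and $|A|$ is its volume.

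Constants $c,C>0$ depend only on $p$ and on the fixed constants in the assumptions and statements. The relation $a\lesssim b$ means $a\le Cb$. The relation $a\lessapprox b$ means $a\le C(\log n)^{c_p}b$, where $c_p$ depends only on $p$. All minimizers are understood up to an additive error $n^{-2}$.

For an integer $V\ge1$, let $\mathcal F_V$ contain all ReLU networks with $\mathcal D$ hidden layers and $\mathcal S$ nonzero parameters such that $\mathcal S\mathcal D\le V$. Outputs are clipped to $[-1,1]$, and weights are unrestricted. Each architecture has pseudo-dimension $O(V\log(2V))$ (Bartlett et al., 2019). After unused neurons are deleted, there are at most $\exp\{CV\log(2V)\}$ architectures. Sauer's lemma therefore gives

$$\operatorname{Pdim}(\mathcal F_V)\le CV\log(2V).\tag{1}$$

### 2.2 Networks, forests and their combination

The best trade-off available to networks is the *oracle risk*

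$$\rho_n=\inf_{V\ge1}\Big\{\inf_{g\in\mathcal F_V}\|g-f^*\|^2+\frac Vn\Big\}.$$

A single estimator attains it up to logarithms. For a sufficiently large constant $C_0$, let

$$(\hat V,\hat f^{nn})=\operatorname*{argmin}_{V\le n,\ g\in\mathcal F_V}\ \frac1n\sum_{i=1}^n\{Y_i-g(X_i)\}^2+\frac{C_0V\log^2n}{n}.\tag{2}$$

If $|Y|\le1$, then with probability at least $1-1/n$,

$$\|\hat f^{nn}-f^*\|^2+\frac{\hat V\log^2n}{n}\lesssim\inf_{V\le n}\Big\{\inf_{g\in\mathcal F_V}\|g-f^*\|^2+\frac{V\log^2n}{n}\Big\}.\tag{3}$$

This inequality is standard. By (1) and Theorem 11.4 of Györfi et al. (2002), $\|g-f^*\|^2$ is at most twice the empirical excess loss plus the penalty, simultaneously for all $V$ and $g$. Bernstein's inequality handles a fixed competitor. In particular, $\mathbb E\|\hat f^{nn}-f^*\|^2\lesssim\rho_n\log^2n$.

A *forest* is an average of any number $M$ of trees, defined as follows.

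1. Each tree has a resample, whose indices are drawn independently of the data. It is the whole sample, a bootstrap sample, or a subsample of at least $n/2$ distinct points.
2. Each tree partitions $[0,1]^p$ by recursive axis-aligned cuts. The cuts may depend on anything, including the responses and the true distribution.
3. An *active* leaf predicts the mean response of its resampled points. Empty leaves are inactive and predict zero. The rule may also switch off other leaves in this way.

The forest can be written as $\hat f^{rf}(x)=\sum_iw_i(x)Y_i$, where $w_i(x)\ge0$ are the usual forest weights. Its risk and its *variance factor* are

$$R_n=\mathbb E\|\hat f^{rf}-f^*\|^2,\qquad v_n=\mathbb E\sum_{i=1}^n\|w_i\|^2.$$

Thus $v_n$ measures the reciprocal effective sample size of the weights.

We call the forest *honest* if, given $X_1,\ldots,X_n$, its resamples, cuts and active leaves are jointly independent of $Y_1,\ldots,Y_n$. Mondrian, centred and median forests are honest. So is any forest whose partitions are learned on a separate sample.

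Finally, let $w(x,x')$ be the fraction of trees in which $x$ and $x'$ share a leaf. The $V$-statistic type RWN of Qiu et al. (2024, Section 4.1) over a class $\mathcal A_n$ is

$$\hat f^{rwn}=\operatorname*{argmin}_{g\in\mathcal A_n}\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\{Y_j-g(X_i)\}^2w(X_i,X_j).\tag{4}$$

## 3 Theory

We use the following assumptions.

(A1) $|Y|\le1$.

(A2) The density of $X$ lies between $1/\kappa$ and $\kappa$ on $[0,1]^p$.

(A3) $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$.

### 3.1 The two-thirds law

**Theorem 1** Under (A1) and (A2), every forest satisfies

$$\rho_n\lessapprox(R_n+v_n+n^{-1})^{2/3}.$$

If (A3) also holds, then the estimator (2) satisfies

$$\mathbb E\|\hat f^{nn}-f^*\|^2\lessapprox\Big(\inf_{\text{honest forests}}R_n+n^{-1}\Big)^{2/3}.$$

The first bound covers Breiman's algorithm with bootstrap, feature subsampling and any stopping rule. The infimum in the second includes forests designed with knowledge of $f^*$, while the network uses no such knowledge. Hence any rate $n^{-a}$ with $a\le1$ for an honest forest, in any model satisfying (A1)–(A3), gives the rate $n^{-2a/3}$ for (2), up to logarithms.

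The exponent arises as follows. Put $r=R_n+v_n+1/n$. Because each tree is a projection, an accurate forest must consist of trees with average risk about $\sqrt r$ or less. Leaves that cover any given point in at most a fraction $\delta$ of the trees can then be removed at cost $\delta\sqrt r$, provided that the average is renormalized. What remains is approximated by a network of size about $nr/\delta^2$. The two costs balance at $\delta=r^{1/6}$.

### 3.2 Sharpness

**Theorem 2** Let $p\ge2$ and $0<a\le1$. For every large $n$, there are a family of distributions satisfying (A1)–(A3) with $\kappa=2$ and $\sigma=1/2$, and a single honest forest whose cuts depend only on $X_1,\ldots,X_n$, with the following properties. At every member of the family, $R_n\lesssim n^{-a}$. At some member,

$$\rho_n\gtrsim\frac{n^{-2a/3}}{\log n}\qquad\text{and}\qquad\mathbb E\|\hat f^{nn}-f^*\|^2\gtrsim n^{-2a/3}.$$

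In this family, the regression function has many weak local features that are also visible in the covariate density. The forest locates them from the covariates, whereas a network needs a unit of complexity for each. Transforming the predictors by their marginal distribution functions leaves these regression functions unchanged, so it does not close the gap.

### 3.3 Outperforming both components

We next consider predictors that act smoothly through their percentiles.

(A4) The coordinates of $X$ are independent, with densities between $1/2$ and $3/2$ and distribution functions $F_1,\ldots,F_p$. Moreover,

$$f^*(x)=\sum_{l=1}^pG_l\{F_l(x_l)\},$$

where each $G_l'$ is 1-Lipschitz and vanishes at $0$ and $1$.

The endpoint condition removes the usual boundary bias. Let $\mathcal P$ be the class of distributions satisfying (A1) and (A4). Let $\mathcal A$ be the class of additive functions that are bounded by one and have 1-Lipschitz components. It contains $f^*$.

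In (4), we allow any $\mathcal A_n\subset\mathcal A$ containing those members of $\mathcal A$ whose components are linear on $\lceil n^{2/5}\rceil$ equal intervals. These members are ReLU networks with one hidden layer. No upper bound is placed on the width or depth of the other members. We generate $w$ from $M$ independent Mondrian trees with lifetime $\lambda$, applied to the coordinatewise ranks divided by $n$.

**Theorem 3** Let $p\le4$, $\lambda=n^{1/5}$ and $M\ge n^4$. Then

$$\sup_{\mathcal P}\mathbb E\|\hat f^{rwn}-f^*\|^2\lesssim n^{-4/5}.$$

This is the minimax rate, because $\mathcal P$ contains the univariate problem with smoothness two (Stone, 1982). For the lower bounds, let $\mathcal P_0\subset\mathcal P$ be the subclass in which $Y-f^*(X)=\pm1/2$ is independent symmetric noise and every $G_l$ equals $G$, where

$$G'(t)=\min(t,1-t,1/4),\qquad G(1/2)=0.$$

**Theorem 4** Let $p\le4$. For all large $n$, the following statements hold.

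(i) $\sup_{\mathcal P_0}\rho_n\gtrsim n^{-2/3}/\log n$ and $\sup_{\mathcal P_0}\mathbb E\|\hat f^{nn}-f^*\|^2\gtrsim n^{-2/3}$.

(ii) Let $\operatorname{pen}:\mathcal A\to[0,\infty]$ be any nonrandom function that is not identically infinite. If $\tilde f$ minimizes $n^{-1}\sum_i\{Y_i-g(X_i)\}^2+\operatorname{pen}(g)$ over $\mathcal A$, then $\sup_{\mathcal P_0}\mathbb E\|\tilde f-f^*\|^2\gtrsim n^{-2/3}$.

(iii) At every member of $\mathcal P_0$, every honest forest has $R_n\gtrapprox n^{-4/(p+4)}$.

For $2\le p\le4$, RWN is therefore polynomially faster than both components. The forest supplies smoothing on the quantile scale, and the network supplies additivity. The penalty in (ii) may depend on $n$, and it can encode weight decay, sparsity or a choice of architecture within $\mathcal A$. No such regularizer can replace the forest weights.

## 4 More extensions

### 4.1 An ordinary forest that beats networks

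The forest in Theorem 2 is built for the purpose. A polynomial gap also occurs for a rank version of the shifted grids of Arlot and Genuer (2014).

**Proposition 1** Let $p=1$ and $k=\lceil n^{4/5}\rceil$. For $m=1,\ldots,k$, let tree $m$ use the whole sample and cut at the order statistics $X_{(i)}$ with $i<n$ and $i\equiv m\pmod k$, each cut point going left. Then $\sup_{\mathcal P}R_n\lesssim n^{-4/5}$.

By Theorem 4, the network rate in the same model is essentially no better than $n^{-2/3}$.

### 4.2 Forests with few leaves

Risk bounds for adaptive forests commonly charge for the number of leaves in a tree. Under that accounting, the exponent improves.

**Proposition 2** Under (A1) and (A2), let $\bar N$ be the expected number of active leaves per tree of any forest. Then $\rho_n\lessapprox\{R_n+(\bar N+1)/n\}^{3/4}$.

## 5 Discussion

Forests can be polynomially better than least squares networks, and for honest forests the largest possible gap is the power $2/3$. A forest-weighted loss can transfer information about the design to a network and produce an estimator that is faster than either method.

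The results have limits. They concern fixed dimension and empirical risk minimizers, and do not address gradient descent. We have not removed $v_n$ for forests that reuse their responses to choose cuts. The network lower bounds apply to the oracle risk and to the stated least squares estimators. They cannot apply to every procedure that outputs a network, since such a procedure could copy a fitted forest. Finally, Theorem 3 uses an additive architecture, and in model (A4) an additive fit to rank-transformed inputs is a natural alternative. Whether RWN with a fully connected architecture can beat both components remains open.

## Supplementary material

Throughout, $f=f^*$ and $\xi=Y-f(X)$.

### S1 Three lemmas

**Lemma 1** Under (A1) and (A2), a single tree $g$ with $N$ active leaves satisfies

$$\mathbb E\|g-f\|^2\le2\,\mathbb E\langle f-g,f\rangle+C(\mathbb EN+1)\frac{\log n}n.$$

*Proof.* Let $\hat P$ be the empirical measure of the resample. For a box $A$ and $t\in[-1,1]$, put $\ell_{A,t}=1_A(t-f)(t-\xi)$, so that $|\ell_{A,t}|\le3|t-f|1_A\le6$. We claim that, with probability at least $1-1/n$,

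$$(\mathbb P-\hat P)\ell_{A,t}\le\frac12\int_A(t-f)^2\,d\mathbb P_X+\frac{C\log n}n\qquad\text{for all }A,t.\tag{5}$$

When $t$ and the corners of $A$ are multiples of $1/n$, this follows from Bernstein's inequality and a union bound. For a bootstrap sample, apply that inequality first to $\ell_{A,t}$ and $\ell_{A,t}^2$ on the original sample, and then conditionally to the resample. The same argument shows that each of the $pn$ closed coordinate slabs of the grid has $\hat P$-mass $O(\log n/n)$. Rounding $A$ and $t$ thus changes both sides by $O(\log n/n)$, which proves (5).

The function $g$ is constant on each box of a partition into at most $(2p+1)N+1$ boxes. To see this for $N\ge1$, keep only the cuts whose two sides both contain an active leaf. They produce $N$ boxes, each containing one active leaf. A box minus a sub-box is a disjoint union of at most $2p$ boxes.

Every leaf predicts its resample mean or zero, so $\hat P\{g(g-Y)\}=0$. Also,

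$$(g-f)(g-\xi)=g(g-Y)+f\xi.$$

Summing (5) over the partition therefore gives

$$\|g-f\|^2-\langle f-g,f\rangle\le\hat P(f\xi)+\frac12\|g-f\|^2+C(N+1)\frac{\log n}n.$$

Take expectations and use $\mathbb E\hat P(f\xi)=0$. The exceptional event contributes $O(1/n)$. ∎

We next group similar leaves from different trees. In each side of a leaf $A$, of length $s>0$, take the leftmost open dyadic interval with length in $(s/4,s/2]$. The product $Q$ of these intervals is the *core* of $A$. Then

$$Q\subset A\subset Q^*,\qquad|A|\le4^p|Q|,$$

where $Q^*$ is the closed concentric dilation of $Q$ by the factor seven.

Let $\mathcal Q$ be the family of dyadic boxes of volume at least $n^{-2}$. They have at most $(2\log_2n+1)^p$ shapes. Hence each point lies in at most

$$\Lambda=8^p(2\log_2n+1)^p$$

of the sets $Q^*$, and at most $\Lambda n$ members of $\mathcal Q$ have volume at least $1/n$.

Let $\mu_Q$ be the fraction of trees having an active leaf with core $Q$. Obtain $g_m$ from tree $m$ by switching off every leaf that does not have a core of volume at least $1/n$. Put $\bar g=M^{-1}\sum_mg_m$ and $r=R_n+v_n+1/n$. Note that $r\le6$.

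**Lemma 2** Under (A1) and (A2),

$$\mathbb E\sum_{|Q|\ge1/n}\mu_Q^2\lessapprox nr,\qquad\mathbb E\|\bar g-f\|^2\lessapprox r,\qquad T:=\frac1M\sum_m\mathbb E\|g_m-f\|^2\lessapprox\sqrt r.$$

*Proof.* Let $n_Q$ be the number of sample points in $Q^*$. With probability at least $1-1/n$, Chernoff's bound gives $n_Q\le C\max(n|Q|,1)\log n$ for all $Q\in\mathcal Q$.

At $x\in Q$, the leaves with core $Q$ place total weight $\mu_Q$ on these $n_Q$ points. All weights are nonnegative, so the Cauchy–Schwarz inequality gives

$$\sum_iw_i(x)^2\ge\sum_{Q\ni x}\mu_Q^2/n_Q,$$

with $0/0=0$. Integrating over $x$ yields

$$\mathbb E\sum_{Q\in\mathcal Q}\mu_Q^2\min(|Q|,1/n)\lesssim v_n\log n+1/n.\tag{6}$$

On the exceptional event we used $\sum_Q\mu_Q^2\le n$, which holds because a tree has at most $n$ active leaves. This proves the first claim.

In any tree, the active leaves without a core in $\mathcal Q$ have total volume at most $4^p/n$. Therefore

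$$\|\hat f^{rf}-\bar g\|^2\lesssim\Big\|\sum_{Q\in\mathcal Q,\,|Q|<1/n}\mu_Q1_{Q^*}\Big\|^2+\frac1n\lesssim\Lambda\sum_{Q\in\mathcal Q,\,|Q|<1/n}\mu_Q^2|Q|+\frac1n.$$

The second claim follows from (6).

The expected average number of active leaves of the $g_m$ is

$$\mathbb E\sum_{|Q|\ge1/n}\mu_Q\le\Big(\Lambda n\,\mathbb E\sum_{|Q|\ge1/n}\mu_Q^2\Big)^{1/2}\lessapprox n\sqrt r.$$

Average Lemma 1 over the $g_m$ and use $\mathbb E\langle f-\bar g,f\rangle\lessapprox\sqrt r$ to obtain the third claim. ∎

**Lemma 3** Let $n^{1/4}\le K\le n$, and let $\psi_1,\ldots,\psi_K$ be translates of one function, nonzero on disjoint subsets of $[0,1]^p$. For $\omega\in\{-1,1\}^K$, put $f_\omega=f_0+\sum_k\omega_k\psi_k$. There is a constant $c_*>0$ such that, for large $n$, some $\omega$ satisfies

$$\int(g-f_\omega)^2dx\ge\frac18\sum_k\int\psi_k^2\,dx\qquad\text{for all }g\in\mathcal F_V,\ V\le c_*K/\log n.$$

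*Proof.* Take $V=\lfloor c_*K/\log n\rfloor$ and choose any $g_\omega\in\mathcal F_V$ for each $\omega$. Fix $x$ with $\psi_1(x)\ne0$, and let $x^1,\ldots,x^K$ be its translates. By (1) and Sauer's lemma, the class $\mathcal F_V$ produces at most $e^{K/16}$ patterns $(1\{g(x^k)>f_0(x^k)\})_k$ when $c_*$ is small.

For uniform $\omega$, the pattern of $f_\omega$ is uniform. By Hoeffding's inequality, it is within Hamming distance $K/4$ of a given pattern with probability at most $e^{-K/8}$. With probability at least $1/2$, it thus differs from the pattern of $g_\omega$ in at least $K/4$ places. Each difference contributes squared error at least $\psi_1(x)^2$. Integrating over $x$ proves the bound on average over $\omega$. Since the $g_\omega$ were arbitrary, the lemma follows. ∎

### S2 Proof of Theorem 1

Put $\delta=\min(r^{1/6},1/2)$. Call an active leaf of $g_m$ *rare* if its core has $\mu_Q<\delta/(2\Lambda)$, and *frequent* otherwise. Every point lies in a rare leaf in at most a fraction $\delta/2$ of the trees.

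**Step 1: sampling.** Draw $J=\lceil6\delta^{-1}\log n\rceil$ of the trees $g_m$ independently and uniformly. Their total number $N'$ of frequent leaves satisfies

$$\mathbb EN'\le J\,\frac{2\Lambda}\delta\,\mathbb E\sum_{|Q|\ge1/n}\mu_Q^2\lessapprox\frac{nr}{\delta^2}.\tag{7}$$

Fix $x$, and let $z_1,\ldots,z_J$ be the sampled predictions. Write $b=J^{-1}\sum_jz_j$ and $s^2=J^{-1}\sum_j(z_j-b)^2$. Let $\alpha,\beta,\gamma$ be the fractions of sampled trees in which the leaf at $x$ is frequent, rare and inactive, respectively. Define

$$S=\frac1J\sum_{j\text{ frequent}}z_j,\qquad\tilde g(x)=\frac S{\max(\alpha,1-\delta)}.$$

The function $\tilde g$ involves only frequent leaves, and $|\tilde g|\le1$.

**Step 2: accuracy.** Chernoff's bound gives $\mathbb P(\beta>\delta)\le e^{-J\delta/6}\le1/n$. Suppose that $\beta\le\delta$, and put $e=J^{-1}\sum_{j\text{ rare}}(z_j-b)$. Inactive leaves predict zero, so $S=(1-\beta)b-e$. Hence

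$$\tilde g(x)-b=\frac{b\min(\gamma,\delta-\beta)-e}{\max(\alpha,1-\delta)}.$$

We have $|e|\le\sqrt\beta\,s$, $\gamma b^2\le s^2$ and $0\le\min(\gamma,\delta-\beta)\le\sqrt{\gamma\delta}$. It follows that $|\tilde g(x)-b|\le4\sqrt\delta\,s$.

Furthermore, $s^2\le J^{-1}\sum_j\{z_j-f(x)\}^2$ and $\mathbb E\|b-f\|^2\le\mathbb E\|\bar g-f\|^2+T/J$. Integrating over $x$ and applying Lemma 2 gives

$$\mathbb E\|\tilde g-f\|^2\lesssim\mathbb E\|\bar g-f\|^2+\delta T+1/n\lessapprox r+\delta\sqrt r.\tag{8}$$

**Step 3: realization as a network.** For a box with sides $[a_l,b_l]$, the function

$$\Big(1-\eta^{-1}\sum_l\{(a_l-x_l)_++(x_l-b_l)_+\}\Big)_+$$

equals its indicator at any given $x$ once $\eta$ is small enough. Two hidden layers with $O(N')$ parameters thus compute the indicators of the frequent leaves, away from their faces. A third layer stores $S_+$, $(-S)_+$ and $J\alpha$. Since $J\alpha$ is an integer and $|S|\le1$,

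$$\tilde g=\sum_{k=0}^J\frac{(S-|J\alpha-k|)_+-(-S-|J\alpha-k|)_+}{\max(k/J,1-\delta)}.$$

This takes two more layers and $O(J)$ parameters. Letting $\eta\to0$, dominated convergence shows that $\tilde g$ lies in the $L_2$ closure of $\mathcal F_V$ for some $V\le C(N'+J)$.

Consequently, $\rho_n\le\|\tilde g-f\|^2+C(N'+J)/n$ for every realization. Taking expectations and using (7) and (8),

$$\rho_n\lessapprox r+\delta\sqrt r+r/\delta^2\lesssim r^{2/3}.$$

For an honest forest, conditioning on the covariates and the weights gives $R_n\ge\sigma^2v_n$. The second assertion now follows from (3). ∎

### S3 Proof of Theorem 2

**The family.** Put $M=\lceil n^{a/6}\rceil$, $q=1/M$ and $K=\lceil nq^4\rceil$. Divide the cube into $K$ equal columns along $x_1$. Given $\omega\in\{-1,1\}^K$, let the density be $1+\omega_k/2$ on the left half of column $k$ and $1-\omega_k/2$ on its right half.

Let $\Sigma=\{|x_2-1/2|<q^2/2\}$, and let $E_\omega$ be the part of this strip lying in columns with $\omega_k=1$. With $s(x)=\operatorname{sign}(x_2-1/2)$, set

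$$f_\omega=\frac s2(1-q1_{E_\omega}),\qquad Y=f_\omega(X)\pm\frac12,$$

where the sign of the noise is independent and symmetric.

**The forest.** Estimate $\omega_k$ by comparing the numbers of sample points in the two halves of column $k$. By Bernstein's inequality, all estimates are correct except with probability at most $Ke^{-cn/K}=O(1/n)$. It therefore suffices to analyse the partitions built from the true $\omega$.

All trees use the whole sample. The first $M-1$ trees make a single cut at $x_2=1/2$. The last tree cuts out $\Sigma$ and divides it into the $K$ columns. It then cuts at $x_2=1/2$ within those columns for which $\omega_k=-1$.

With population leaf means, each of the first trees equals $(s/2)\{1-q\mathbb P_X(E_\omega)\}$, and the last equals $(s/2)(1-1_{E_\omega})$. Their average is

$$f_\omega-\frac s2\,q(1-q)\mathbb P_X(E_\omega),$$

which is within $q^3/2$ of $f_\omega$.

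For a fixed partition with $N$ leaves, replacing population means by sample means has mean squared error $O(N/n)$. The last tree has at most $2K+2$ leaves and weight $q$. Hence

$$R_n\lesssim q^6+\frac1n+\frac{q^2K}n\lesssim n^{-a}.$$

**The networks.** Apply Lemma 3 with $f_0=(s/2)(1-q1_\Sigma/2)$, and with $\psi_k$ equal to $-qs/4$ on the part of $\Sigma$ in column $k$. Here $\sum_k\int\psi_k^2=q^4/16$. For the resulting $\omega$,

$$\rho_n\gtrsim\min\{q^4,K/(n\log n)\}\gtrsim q^4/\log n.$$

Networks of bounded size approximate $s/2$ arbitrarily well, so the right side of (3) is $O(q^4)$. With probability at least $1-1/n$, it follows that $\hat V\lesssim K/\log^2n$. For large $n$ this is below $c_*K/\log n$, and Lemma 3 gives $\|\hat f^{nn}-f_\omega\|^2\gtrsim q^4$. ∎

### S4 Proof of Theorem 3

Put $h=1/\lambda=n^{-1/5}$. We work in the uniform coordinates $U_i=(F_l(X_{il}))_l$, in which $f(u)=\sum_lG_l(u_l)$. Let $\hat U_i$ be the normalized ranks, and define

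$$k(u,u')=\lambda^pe^{-\lambda\|u-u'\|_1},\qquad k_{ij}=k(U_i,U_j),$$

$$\hat k_{ij}=k(\hat U_i,\hat U_j),\qquad\tilde k_{ij}=\lambda^pw(X_i,X_j).$$

Two points share a Mondrian leaf with probability $e^{-\lambda\|u-u'\|_1}$ (Balog et al., 2016). Thus $\hat k_{ij}$ is the conditional mean of $\tilde k_{ij}$. Let $K$ be the power of two in $[h^{-2},2h^{-2})$.

**Step 1: a good event.** The following properties hold on an event $\Omega$ of probability $1-O(1/n)$, determined by the covariates and the trees.

(a) $\max_i\|\hat U_i-U_i\|_1\le h^2$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $|\hat k_{ij}-k_{ij}|\le Chk_{ij}$.

(b) $\max_{i,j}|\tilde k_{ij}-\hat k_{ij}|\le1/n$, by Hoeffding's inequality and $M\ge n^4$.

(c) For all $i$, we have $c\le n^{-1}\sum_jk_{ij}\le C$ and $n^{-1}\sum_jk_{ij}\|U_i-U_j\|_1\le Ch$. This follows from Bernstein's inequality given $U_i$, since $nh^p\ge n^{1/5}$.

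(d) For every difference $d$ of two members of $\mathcal A$,

$$\|d\|\le2\|d\|_n+Ch^2,\qquad\|d\|_n\le2\|d\|+Ch^2.$$

For (d), consider additive step functions on $K$ equal intervals per coordinate. The squares of an orthonormal basis of this space sum to at most $pK$. The matrix Chernoff bound (Tropp, 2012) places the eigenvalues of the empirical Gram matrix in $[1/2,3/2]$, except with probability $2pKe^{-cn/K}$. Every $d$ is uniformly within $C/K$ of this space.

**Step 2: the basic inequality.** Define the linear functional

$$Z(d)=\frac1{n^2}\sum_{i,j}\tilde k_{ij}\{Y_j-f(U_i)\}d(U_i).$$

The piecewise linear interpolant $g_0$ of $f$ in the original coordinates belongs to $\mathcal A_n$ and is uniformly within $Ch^2$ of $f$. Put $\hat d=\hat f^{rwn}-f$. On $\Omega$, the row averages of $\tilde k_{ij}$ are bounded above and below. Comparing the criterion (4) at $\hat f^{rwn}$ and $g_0$ therefore gives

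$$\|\hat d\|_n^2\lesssim h^4+|Z(\hat d)|+|Z(g_0-f)|.\tag{9}$$

By (a)–(c), $|Z(d)-Z_1(d)-Z_2(d)|\le Ch^2\|d\|_n$, where

$$Z_1(d)=\frac1{n^2}\sum_{i,j}\hat k_{ij}\xi_jd(U_i),\qquad Z_2(d)=\frac1{n^2}\sum_{i\ne j}k_{ij}\{f(U_j)-f(U_i)\}d(U_i).$$

**Step 3: second moments.** Let $\phi(u)=1\{u_l\in I\}$ for an interval $I$ of length $1/J$. Put $t(u')=\int k(u,u')\phi(u)\,du$. Then $\sup t\lesssim\lambda/J$ and $\int t\lesssim1/J$. Since $p\le4$,

$$\frac1n\int t^2\lesssim\frac{h^4}{J^2},\qquad\frac1{n^2}\iint k^2\phi\lesssim\frac{\lambda^p}{n^2J}\le\frac{h^6}J.\tag{10}$$

Conditioning on the covariates and the trees, and using (a),

$$\mathbb E\{Z_1(\phi)^21_\Omega\}\lesssim\frac1n\mathbb E\Big\{\frac1n\sum_ik_{i1}\phi(U_i)\Big\}^2\lesssim\frac1n\int t^2+\frac1{n^2}\iint k^2\phi+\frac{\lambda^{2p}}{n^3J}.$$

The last term comes from $i=1$ and is at most $h^6/J$.

For $Z_2$, we first show that

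$$\sup_u\Big|\int k(u,u')\{f(u')-f(u)\}\,du'\Big|\lesssim h^2.$$

The Taylor remainders contribute $O(h^2)$. If $u_l$ is at distance $z$ from $\{0,1\}$, then $|G_l'(u_l)|\le z$. By symmetry, the first moment of the kernel in coordinate $l$ is $O\{(z+h)e^{-z/h}\}$. The product is $O(h^2)$, as required.

The variance formula for a $U$-statistic of order two now gives

$$\mathbb EZ_2(\phi)^2\lesssim\frac{h^4}{J^2}+\frac{h^4}{nJ}+\frac1n\int t^2+\frac1{n^2}\iint k^2\phi.$$

Let $\Gamma_J^2=J\sum_\phi\{Z_1(\phi)+Z_2(\phi)\}^2$, summed over the $p$ coordinates and $J$ equal intervals. Together with (10), these bounds show that

$$\mathbb E(\Gamma_J^21_\Omega)\lesssim h^4+Jh^6.\tag{11}$$

**Step 4: summing over scales.** A step function $a$ of one coordinate on $J$ equal intervals satisfies $|Z_1(a)+Z_2(a)|\le\|a\|\Gamma_J$.

Write a difference $d$ of two members of $\mathcal A$ as a sum of orthogonal univariate Lipschitz functions. Each is the sum of its projection on $K$ intervals and its successive dyadic refinements. The refinement at level $J$ is uniformly $O(1/J)$. Hence, on $\Omega$,

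$$|Z(d)|\lesssim(\|d\|+h^2)(\Gamma_K+h^2)+\sum_{J>K}\Gamma_J/J,$$

where $J$ runs over powers of two. Combining this with (9) and (d) yields

$$\|\hat d\|^2\lesssim h^4+\Gamma_K^2+\sum_{J>K}\Gamma_J/J.$$

By (11), the expectation of the right side on $\Omega$ is $O(h^4+Kh^6+h^2/K+h^3/\sqrt K)=O(h^4)$. The complement of $\Omega$ contributes $O(1/n)$. ∎

### S5 Proof of Theorem 4

Divide $[1/4,3/4]$ into $K$ equal intervals. Let $\tau_k$ be the tent function on the $k$th interval, with slopes $\pm1/2$. Take

$$F_1(x_1)=x_1+\sum_k\omega_k\tau_k(x_1),$$

and let the other coordinates be uniform. Since $G$ is linear on $[1/4,3/4]$, this defines members of $\mathcal P_0$ with

$$f_\omega=f_0+\sum_k\omega_k\psi_k,\qquad f_0(x)=\sum_lG(x_l),\qquad\psi_k=\tau_k/4.$$

Here $\sup|\psi_k|\asymp K^{-1}$ and $\int\psi_k^2\asymp K^{-3}$.

**Part (i).** Take $K=\lceil n^{1/3}\rceil$. Lemma 3 gives the bound on $\rho_n$. Interpolating $f_0$ with $O(n^{1/5})$ knots shows that the right side of (3) is $O(K^{-2})$. Thus $\hat V\lesssim K/\log^2n$ with probability at least $1-1/n$, and Lemma 3 also bounds the risk of $\hat f^{nn}$.

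**Part (ii).** Take $K=\lceil Ln^{1/3}\rceil$, with constants $L$ large and $\eta\le1$ small to be chosen. Put

$$B_\omega=\Big\{g\in\mathcal A:\int(g-f_\omega)^2dx\le\eta^2/K^2\Big\},\qquad\pi_\omega=\inf_{B_\omega}\operatorname{pen}.$$

Let $\omega^*$ maximize $\pi_\omega$, and generate the data under $\omega^*$. It suffices to show that $\tilde f\notin B_{\omega^*}$ with probability bounded away from zero. This is immediate if $\pi_{\omega^*}=\infty$. Otherwise, choose $g_\omega\in B_\omega$ with $\operatorname{pen}(g_\omega)\le\pi_{\omega^*}+K^{-2}$ for every $\omega$.

Write $\zeta(d)=n^{-1}\sum_i\xi_id(X_i)$, and let $\hat\omega_k\in\{-1,1\}$ be the sign of $\zeta(\psi_k)$. Then

$$W:=\zeta(f_{\hat\omega}-f_{\omega^*})=\sum_k\{|\zeta(\psi_k)|-\omega_k^*\zeta(\psi_k)\}\ge0.$$

The variable $\zeta(\psi_k)$ is centred, with second moment of order $(nK^3)^{-1}$ and fourth moment $O\{(nK^3)^{-2}\}$. Hence $\mathbb EW\gtrsim(nK)^{-1/2}$ and $\mathbb EW^2\lesssim(nK)^{-1}$. The Paley–Zygmund inequality gives

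$$\mathbb P\{W\ge c_1(nK)^{-1/2}\}\ge c_2,$$

where $c_1,c_2>0$ do not depend on $L$ or $\eta$.

Let $\Delta$ be the supremum of $|\zeta(d)|$ over differences $d$ of members of $\mathcal A$ with $\int d^2\le\eta^2/K^2$. These differences have uniform metric entropy $O(1/t)$ at radius $t$. On the event (d) of Section S4, they satisfy $\|d\|_n\le C\eta/K$ for large $n$. Dudley's entropy bound then gives

$$\mathbb E(\Delta\mid X_1,\ldots,X_n)\le C\sqrt{\eta/(nK)}.$$

On the same event, $\|g_\omega-f_{\omega^*}\|_n^2\le CK^{-2}$ for all $\omega$.

Subtract $n^{-1}\sum_i\xi_i^2$ from the penalized criterion. Its value on $B_{\omega^*}$ is at least $\pi_{\omega^*}-2\Delta$. Its value at $g_{\hat\omega}$ is at most $\pi_{\omega^*}+CK^{-2}-2W+2\Delta$. Thus $\tilde f\in B_{\omega^*}$ forces

$$2W\le CK^{-2}+4\Delta.$$

Choose $L$ so that $CK^{-2}\le c_1(nK)^{-1/2}$. By Markov's inequality, we can then choose $\eta$ so that $4\Delta<c_1(nK)^{-1/2}$ with probability at least $1-c_2/2-o(1)$. The last display fails with probability at least $c_2/2-o(1)$, which proves (ii).

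**Part (iii).** Pass to uniform coordinates, which maps forests to forests. On $H=[5/8,3/4]^p$, the function $f$ is linear with all slopes $1/4$, and $f\ge1/32$. Let $H'$ be the concentric cube with half the side length, and let $0<t\le1/32$.

Consider the trees $g_m$ of Lemma 2. If a leaf $A$ meets $H'$ and has a side longer than $t$, then $A\cap H$ has a side of length at least $t$. The variance of $f$ on $A\cap H$ is then at least $t^2/192$. On inactive leaves, $(g_m-f)^2\ge t^2$ within $H$. So the part of $H'$ not covered by active leaves with all sides at most $t$ has volume at most $192\|g_m-f\|^2/t^2$.

Take $t^2=384(T+1/n)/|H'|$, so that $t^2\lessapprox\sqrt r$. If $t>1/32$, then $r\gtrapprox1$. Otherwise, Lemma 2 and the Cauchy–Schwarz inequality give

$$\frac{|H'|}2\le4^p\,\mathbb E\sum_{1/n\le|Q|\le t^p}\mu_Q|Q|\lessapprox(nr\,t^p)^{1/2}\lessapprox(nr^{1+p/4})^{1/2}.$$

In both cases, $r\gtrapprox n^{-4/(p+4)}$. Honesty gives $r\lesssim R_n+1/n$, which completes the proof. ∎

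### S6 Proofs of the propositions

*Proof of Proposition 1.* Let $j$ satisfy $X_{(j-1)}<x\le X_{(j)}$, with $X_{(0)}=-\infty$ and with $j=n$ if $x>X_{(n)}$. The weights at $x$ sum to one and are supported on ranks within $k$ of $j$.

If $k\le j\le n-k+1$, the weights are symmetric about $j$. Otherwise, $G_1'=O(k/n)$ on the relevant range. In both cases, the weighted average of $G_1(i/n)$ is within $O\{(k/n)^2\}$ of $G_1(j/n)$. Replacing normalized ranks by the values of $F_1$ adds mean squared error $O(1/n)$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

A leaf containing $t$ points has expected probability at most $(t+1)/(n+1)$. Each tree has at most $n/k+2$ leaves, so its integrated noise variance is $O(1/k)$. By convexity, the same bound holds for the forest. Hence $R_n\lesssim(k/n)^4+1/k\lesssim n^{-4/5}$. ∎

*Proof of Proposition 2.* Put $r'=R_n+(\bar N+1)/n$. By Lemma 1, the average risk of the trees is $\lessapprox\sqrt{r'}$. The mean of $J$ uniformly sampled trees therefore has risk $\lessapprox r'+\sqrt{r'}/J$. By the box construction in Section S2, it is an $L_2$ limit of networks of bounded depth and expected size $O(J\bar N+1)$. Thus $\rho_n\lessapprox\sqrt{r'}/J+Jr'$, and we take $J=\lceil(r')^{-1/4}\rceil$. ∎

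## References

Arlot S., & Genuer R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Balog M., Lakshminarayanan B., Ghahramani Z., Roy D. M., & Teh Y. W. (2016). The Mondrian kernel. In *Uncertainty in Artificial Intelligence*.

Barron A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.

Bartlett P. L., Harvey N., Liaw C., & Mehrabian A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63), 1–17.

Bauer B., & Kohler M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, 47, 2261–2285.

Biau G., Scornet E., & Welbl J. (2019). Neural random forests. *Sankhya A*, 81, 347–386.

Breiman L. (2001). Random forests. *Machine Learning*, 45, 5–32.

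Grinsztajn L., Oyallon E., & Varoquaux G. (2022). Why do tree-based models still outperform deep learning on typical tabular data? In *Advances in Neural Information Processing Systems*, 35.

Györfi L., Kohler M., Krzyżak A., & Walk H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Klusowski J. M., & Tian P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 525–537.

Kumar A. (2026). A gap between decision trees and neural networks. arXiv:2601.03919.

Lin Y., & Jeon Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101, 578–590.

Mammen E., Linton O., & Nielsen J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, 27, 1443–1490.

Mourtada J., Gaïffas S., & Scornet E. (2020). Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48, 2253–2276.

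Qiu R., Xu S., & Yu Z. (2024). Neural networks meet random forests. *Journal of the Royal Statistical Society Series B*, 86, 1435–1454.

Robins J. M., & Ritov Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Schmidt-Hieber J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 1875–1897.

Scornet E., Biau G., & Vert J.-P. (2015). Consistency of random forests. *Annals of Statistics*, 43, 1716–1741.

Stone C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Stute W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics*, 12, 917–926.

Suzuki T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality. In *International Conference on Learning Representations*.

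Tan Y. S., Agarwal A., & Yu B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. In *Artificial Intelligence and Statistics*.

Tropp J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Vu B. D., & Watson D. S. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.

Wager S., & Walther G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
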